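# More scenarios, fewer rounds: the complexity of progressive hedging for two-stage nonconvex nonsmooth stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs whose scenario costs are only lower semicontinuous and bounded below. We determine how many rounds of scenario decomposition are needed to reach a point with nonanticipativity error $\delta$ and KKT residual $\varepsilon$. Let $\Delta$ bound the gap between the initial cost and the wait-and-see value, and put $N=\Delta/(\delta\varepsilon)$. For $K\ge2$ equally likely scenarios, the optimal dimension-free number of rounds is
$$\Theta\big(N^2/\sqrt K+N^{3/2}\big).$$
Thus the problem becomes easier as scenarios are added. For $\delta=\varepsilon$, the complexity falls from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. The upper bound is attained by a single-loop variant of progressive hedging and needs no constraint qualification. The lower bound holds for randomized methods that may solve many scenario subproblems to global optimality in each round, with arbitrary penalty parameters. For stochastic conic programs, the method can be run with proximal mappings and convex subproblems alone.

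**Keywords:** two-stage stochastic program, progressive hedging, non-Lipschitz optimization, Moreau envelope, lower complexity bound

**MSC:** 90C15, 90C26, 90C60

## 1 Introduction

Given $K$ scenarios with probabilities $p_i>0$, $i\in[K]:=\{1,\dots,K\}$, consider
$$\min_{x,y_1,\dots,y_K}\ \sum_{i=1}^K p_i f_i(x,y_i).\tag{1}$$
Here $x$ is the first-stage decision and $y_i$ is the recourse decision. The function $f_i$ is the total cost in scenario $i$, and equals $+\infty$ where a constraint fails. Our standing assumptions are the following.

**A1.** Each $f_i$ is proper, lower semicontinuous (lsc) and bounded below.

**A2.** For every center $\hat x$ and every $r>0$, the scenario subproblem
$$\min_{u,y}\ f_i(u,y)+\tfrac r2|u-\hat x|^2\tag{2}$$
has a solution.

**A3.** We know a point $(x^0,y_1^0,\dots,y_K^0)$ and a number $\Delta>0$ with
$$\sum_ip_if_i(x^0,y_i^0)-f_*\le\Delta,\qquad f_*:=\sum_ip_i\inf f_i .$$

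The number $f_*$ is the wait-and-see value. The model contains the two-stage nonconvex nonsmooth stochastic conic program (T-NNS-SCP) of Zhang and Wang [14], whose regularizers may be discontinuous.

The progressive hedging method (PHM) of Rockafellar and Wets [10] solves the subproblems (2) in parallel and then averages the results. Its classical theory requires convexity. Li and Cui [7] treat nonconvex recourse through a partial Moreau envelope. Zhang and Wang [14] place the PHM inside the successive difference-of-convex (SDC) scheme of Liu, Pong and Takeda [8], and prove that accumulation points are KKT points under constraint qualifications. They give no rate. In their experiments, the PHM iteration counts essentially do not change as $K$ goes from 1000 to 5000. This raises the question of how many rounds such problems require, and how the answer depends on $K$.

Rates are known for related splitting problems. Variable smoothing needs $O(\varepsilon^{-3})$ iterations for Lipschitz weakly convex terms [2]. The dual descent method of Sun and Sun [12] needs $O(\varepsilon^{-4})$, and fewer under additional conditions. The single-loop SDC method of Zhang, Marumo, Pong and Takeda [15] needs $O(\varepsilon^{-3})$ for Lipschitz terms and $\tilde O(\varepsilon^{-4})$ for continuous ones. None of these bounds improves with the number of scenarios.

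In this paper we settle the question for (1) up to absolute constants. The optimal number of rounds decreases like $1/\sqrt K$ until $K$ reaches $N=\Delta/(\delta\varepsilon)$, and then stays at $N^{3/2}$. For Lipschitz recourse functions, the same method needs $O(\varepsilon^{-3}/\sqrt K+\varepsilon^{-5/2})$ rounds.

The reason for the gain is as follows. Momentum makes a *time average* of the multipliers small, but such an average is not a KKT certificate for a nonconvex problem. If each scenario independently picks one of its own recent iterates, the average over scenarios imitates the average over time. The error depends on how much the multipliers move, and our multiplier update charges this movement to the decrease of a merit function.

Several ingredients come from earlier work.

- Momentum steps of memoryless random length are due to Even et al. [5]. They were used for nonconvex problems by Zhang and Cutkosky [16] and by Hermant et al. [6], whose energy argument for smooth functions is close to the momentum part of Lemma 2.
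- A damped multiplier step of reversed sign appears in [12].
- Independent rounding is the probabilistic form of the Shapley–Folkman argument. See [3] for its use in aggregative optimization.
- The lower bound uses randomly rotated chains and a soft projection as in [4], and divides the links of a chain between two groups as in [1, 13]. Lower bounds with exact proximal oracles are given for convex sums in [13] and for smooth minimax sums in [9].

To our knowledge, the dependence on $K$ is new in both directions, as is the chain construction that forces it.

Sect. 2 contains preliminaries, and Sect. 3 states the main theorem. Sect. 4 presents and analyzes the method. Sect. 5 proves the lower bound, and Sect. 6 treats the T-NNS-SCP.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm. For a tuple $u=(u_i)_{i\in[K]}$, put
$$\bar u=\sum_ip_iu_i,\qquad \|u\|^2=\sum_ip_i|u_i|^2,\qquad F(u,y)=\sum_ip_if_i(u_i,y_i).$$
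A single vector is identified with the corresponding constant tuple. The *effective number of scenarios* is $K_*=1/\max_ip_i$.

The symbol $\partial$ denotes the limiting subdifferential [11]. By Fermat's rule, a solution $(u,y)$ of (2) satisfies
$$(r(\hat x-u),0)\in\partial f_i(u,y).\tag{3}$$
If $W$ is $C^1$ and $f=\max\{W,\ell\}$ with $\ell$ constant, then $\partial f(x)$ consists of the vectors $\theta\nabla W(x)$ with
$$\theta\in[0,1],\qquad f(x)=\theta W(x)+(1-\theta)\ell\tag{4}$$
(see [11, Exercise 8.31]).

The next lemma shows that one concave coordinate makes a global proximal problem local, however small $r$ is. The argument resembles the hidden convexity of trust-region subproblems.

**Lemma 1.** *Let $x=(x',s)$ with $s\in\mathbb R$. Let $W(x)=V(x')-\Lambda s^2$, where $\Lambda>0$, $V$ is $C^1$, and $V+\frac\Lambda2|\cdot|^2$ is convex. Put $f=\max\{W,\ell\}$. Then all minimizers of $f+\frac r2|\cdot-\hat x|^2$ have the same component $x'$. Moreover, the optimal value and the solution set do not change if $V$ is replaced by another such function that agrees with $V$ near this $x'$.*

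*Proof.* We show that $x$ is a minimizer if and only if some $\theta$ satisfies (4) and
$$\theta\nabla W(x)+r(x-\hat x)=0,\qquad 2\theta\Lambda\le r.\tag{5}$$

Let $x$ be a minimizer, and let $\hat s$ be the last coordinate of $\hat x$. Suppose $\hat s\ne0$. Fermat's rule gives (4) and the equation in (5), whose last component is $(r-2\theta\Lambda)s=r\hat s$. Since $f$ is even in $s$, minimality gives $s\hat s\ge0$. Hence $r>2\theta\Lambda$.

If $\hat s=0$, use $s^2\ge0$ as a variable in place of $s$. The optimality condition gives (4), the $x'$-part of the equation, $r/2-\theta\Lambda\ge0$, and $(r/2-\theta\Lambda)s^2=0$. These imply (5).

Conversely, assume (4) and (5). The function $\theta W+(1-\theta)\ell+\frac r2|\cdot-\hat x|^2$ is convex, and strongly convex in $x'$. It is minimized at $x$, lies below the objective, and equals the objective at $x$. So $x$ is a minimizer, and all minimizers share its component $x'$.

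Conditions (4) and (5) survive the replacement of $V$. Thus the new problem has the same $x'$, and the two objectives coincide once $x'$ is fixed. ∎

## 3 Approximate optimality condition and the main theorem

**Definition 1.** A tuple $(u_i,y_i)_{i\in[K]}$ is a *$(\delta,\varepsilon)$-KKT point* of (1) if there are multipliers $v_i$ with
$$(v_i,0)\in\partial f_i(u_i,y_i)\quad(i\in[K]),\qquad \|u-\bar u\|\le\delta,\qquad|\bar v|\le\varepsilon .$$

For $\delta=\varepsilon=0$, this is the stochastic variational inequality that the PHM is designed to solve. Each scenario contributes one limiting subgradient at one point.

**Definition 2.** A *decomposition method with $Q$ local calls* works in rounds. In each round, every scenario makes at most $Q$ calls to its oracle. A call specifies $\hat x$ and $r>0$, and returns the optimal value and the set of global solutions of (2). A call may depend on a common random seed, on all answers from earlier rounds, and on that scenario's earlier answers in the current round. The output is any measurable function of the seed and all answers.

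**Theorem 1.** *There is an absolute constant $N_0$ with the following property. Let $K\ge2$, $p_i=1/K$, $Q\ge1$ and $N=\Delta/(\delta\varepsilon)\ge N_0$. Consider decomposition methods with $Q$ local calls that find a $(\delta,\varepsilon)$-KKT point with probability at least $2/3$, on every instance of A1–A3 in every dimension. The least number of rounds needed by such a method is*
$$\Theta\big(N^2/\sqrt K+N^{3/2}\big).$$
*The implied constants are absolute. In particular, they do not depend on $Q$.*

The two halves of this statement are Theorems 2 and 3.

## 4 Solution method for (1)

### 4.1 Progressive hedging with momentum and rounding

A *descent solver* for (2) is a deterministic rule which, given a starting point, returns a point with no larger objective value. Exact minimization is one example.

> **Algorithm 1**
>
> **Step 0.** Choose $r>0$ and integers $T\ge1$, $n\ge2T$. Put $h=1/T$, $z^0=u_i^0=x^0$, $d^1=0$ and $b_i^1=0$.
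>
> **Step 1.** For $t=1,\dots,n$, do the following.
>
> **Step 1-1.** Independently draw $J_t$ with $\mathbb P(J_t=j)=h(1-h)^j$, $j\ge0$. Put $x^{t,j}=z^{t-1}+jh\,d^t$ and $x^t=x^{t,J_t}$.
>
> **Step 1-2.** Each scenario $i$ starts from $(u_i^{t-1},y_i^{t-1})$. It applies the solver to (2) with $\hat x=x^{t,j}+b_i^t/2$ for $j=0,\dots,J_t$, starting each time from the previous result. Call the last result $(u_i^t,y_i^t)$, and put $v_i^t=r(x^t+b_i^t/2-u_i^t)$.
>
> **Step 1-3.** Put $z^t=\bar u^t$, $a_i^t=u_i^t-z^t$, and
> $$d^{t+1}=(1-h)d^t+z^t-x^t,\qquad b_i^{t+1}=(1-h)b_i^t+h\,a_i^t .$$
>
> **Step 2.** Draw $s$ uniformly from $\{0,\dots,n-T\}$. Independently for each $i$, draw $k_i$ uniformly from $[T]$. Return $(\tilde u_i,\tilde y_i,\tilde v_i)=(u_i^{s+k_i},y_i^{s+k_i},v_i^{s+k_i})$.

Each iteration of Step 1 is one round. With an exact solver, whose answer does not depend on the starting point, only the last subproblem in Step 1-2 has to be solved. The algorithm then uses one call per scenario and round, and (3) gives $(\tilde v_i,0)\in\partial f_i(\tilde u_i,\tilde y_i)$.

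The vector $w_i=-rb_i/2$ is the multiplier of the augmented Lagrangian. It is updated by $w_i\leftarrow(1-h)w_i-\frac{hr}2a_i$, whereas the PHM uses $w_i\leftarrow w_i+ra_i$.

### 4.2 Theoretical guarantee

Put $e^t=a^t-b^t$, so that $b^{t+1}=b^t+he^t$. The tuples $a^t$, $b^t$ and $e^t$ have mean zero. Define
$$\begin{aligned}\mathcal L(x,u,y,b)&=F(u,y)+\tfrac r4\|u-x\|^2+\tfrac r4\|u-x-b\|^2\\&=F(u,y)+\tfrac r2\|u-x-b/2\|^2+\tfrac r8\|b\|^2\end{aligned}$$
and
$$\mathcal E_t=\mathcal L(z^t,u^t,y^t,b^{t+1})+\tfrac r2|d^{t+1}|^2 .$$
Then $\mathcal E_0=F(u^0,y^0)$. By the second formula for $\mathcal L$, the solver never increases $\mathcal L$. Let $\Theta_t\ge0$ be the total decrease of $\mathcal L$ that it achieves in round $t$.

**Lemma 2.** *For any descent solver,*
$$\mathbb E\Big[\mathcal E_t+\Theta_t+\tfrac{rh}2|d^t|^2+\tfrac{rh}4\|e^t\|^2\Big]\le\mathbb E\,\mathcal E_{t-1}.$$

*Proof.* Condition on the first $t-1$ rounds, and write $d=d^t$, $b=b^t$ and $J=J_t$. Continue Step 1-2 for all $j\ge0$. This gives points $(u^{t,j},y^{t,j})$ that do not depend on $J$. Put
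$$\mathcal L_j=\mathcal L(x^{t,j},u^{t,j},y^{t,j},b),\qquad g_j=r(x^{t,j}-\bar u^{t,j}),\qquad \mathcal L_-=\mathcal L(z^{t-1},u^{t-1},y^{t-1},b).$$
As a function of $x$, $\mathcal L$ is quadratic with Hessian $rI$ and gradient $r(x-\bar u)$. Hence
$$\mathcal L_J+\Theta_t=\mathcal L_-+\sum_{j<J}\Big(h\langle g_j,d\rangle+\tfrac{rh^2}2|d|^2\Big).$$

Since $\mathcal L\ge f_*$, we have $|g_j|^2\le2r(\mathcal L_j-f_*)$. This gives
$$\sqrt{\mathcal L_{j+1}-f_*}\le\sqrt{\mathcal L_j-f_*}+h|d|\sqrt{r/2},$$
so $|g_j|$ grows at most linearly in $j$, and the expectations below converge. Using $h\,\mathbb P(J>j)=(1-h)\mathbb P(J=j)$ and $\mathbb EJ=(1-h)/h$, we obtain
$$\mathbb E[\mathcal L_J+\Theta_t]=\mathcal L_-+(1-h)\,\mathbb E\langle g_J,d\rangle+\tfrac r2h(1-h)|d|^2.\tag{6}$$

Next, $z^t=x^t-g_J/r$. Therefore
$$\mathcal L(z^t,u^t,y^t,b)=\mathcal L_J-\frac{|g_J|^2}{2r},$$
$$\tfrac r2|d^{t+1}|^2=\tfrac r2(1-h)^2|d|^2-(1-h)\langle g_J,d\rangle+\frac{|g_J|^2}{2r}.$$
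Adding these identities and using (6) gives
$$\mathbb E\big[\mathcal L(z^t,u^t,y^t,b)+\tfrac r2|d^{t+1}|^2+\Theta_t\big]=\mathcal L_-+\tfrac r2(1-h)|d|^2 .$$
Finally, $a^t-b^{t+1}=(1-h)e^t$. So replacing $b$ by $b^{t+1}$ lowers $\mathcal L$ by $\frac r4(2h-h^2)\|e^t\|^2\ge\frac{rh}4\|e^t\|^2$. ∎

Define
$$\Gamma=F(u^0,y^0)-\inf_{u,y}\Big\{F(u,y)+\tfrac r4\|u-\bar u\|^2\Big\}.$$
By A3, $\Gamma\le\Delta$.

**Proposition 1.** *For any descent solver, the output of Algorithm 1 satisfies*
$$\mathbb E\Big|\sum_ip_i\tilde v_i\Big|^2\le\frac{36\,rT\Gamma}{n}\Big(\frac1{T^2}+\frac1{K_*}\Big),\tag{7}$$
$$\mathbb E\Big\|\tilde u-\sum_ip_i\tilde u_i\Big\|^2\le\max_t\mathbb E\|a^t\|^2+\frac{16\,T^3\Gamma}{rn}.\tag{8}$$

*Proof.* Sum the inequality of Lemma 2 over $t$, and keep the term $\frac r2|d^{n+1}|^2$ of $\mathcal E_n$. This gives
$$\sum_{t=1}^{n+1}\mathbb E|d^t|^2\le\frac{2T\Gamma}r,\qquad\sum_{t=1}^n\mathbb E\|e^t\|^2\le\frac{4T\Gamma}r .$$
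Put $\sigma^2=4T\Gamma/(rn)$. The index $s$ is independent of the iterates and is uniform on at least $n/2$ values. Hence
$$\mathbb E|d^{s+k}|^2\le\sigma^2\quad(k\in[T+1]),\qquad\mathbb E\|e^{s+k}\|^2\le2\sigma^2\quad(k\in[T]).\tag{9}$$
The updates give
$$\bar v^t=r\big((1-h)d^t-d^{t+1}\big),\qquad v^t=\bar v^t-r\big(e^t+b^t/2\big).$$

*The time average.* By telescoping,
$$\frac1T\sum_{k=1}^T\bar v^{s+k}=\frac rT\Big(d^{s+1}-d^{s+T+1}-h\sum_{k=1}^Td^{s+k}\Big).$$
By (9) and Minkowski's inequality, the second moment of this vector is at most $9r^2\sigma^2/T^2$.

*The rounding error.* For $k\in[T]$,
$$v^{s+k}+\tfrac r2b^{s+1}=\bar v^{s+k}-r\Big(e^{s+k}+\tfrac h2\sum_{1\le l<k}e^{s+l}\Big).$$
The first term on the right is a constant tuple and the second has mean zero, so they are orthogonal. Hence
$$\mathbb E\big\|v^{s+k}+\tfrac r2b^{s+1}\big\|^2\le4r^2\sigma^2+\tfrac92r^2\sigma^2\le9r^2\sigma^2 .$$
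Given the iterates and $s$, the vectors $\tilde v_i$ are independent, and the mean of $\sum_ip_i\tilde v_i$ is the time average above. The variance of this sum is
$$\sum_ip_i^2\operatorname{Var}(\tilde v_i)\le\frac1{K_*T}\sum_{k=1}^T\big\|v^{s+k}+\tfrac r2b^{s+1}\big\|^2 .$$
Adding the two contributions proves (7).

*Nonanticipativity.* We have $z^t-z^{t-1}=(hJ_t-1+h)d^t+d^{t+1}$. The scalar factor is independent of $d^t$ and has second moment $1-h$. So (9) gives $\mathbb E|z^{s+k}-z^s|^2\le4T^2\sigma^2$ for $k\in[T]$. The left side of (8) is at most
$$\mathbb E\|\tilde u-z^s\|^2=\frac1T\sum_{k=1}^T\mathbb E\big(\|a^{s+k}\|^2+|z^{s+k}-z^s|^2\big),$$
and (8) follows. ∎

**Theorem 2.** *Let $N\ge1$. Run Algorithm 1 with any descent solver and with*
$$r=8\Delta/\delta^2,\qquad T=\big\lfloor\sqrt{\min\{K_*,N\}}\big\rfloor,\qquad n=\lceil576N^2/T\rceil .$$
*Then the left sides of (7) and (8) are at most $\varepsilon^2$ and $\delta^2$, respectively. Consequently, with one exact call per scenario and round, a $(\delta,\varepsilon)$-KKT point can be found with probability at least $7/9$ in $O(N^2/\sqrt{K_*}+N^{3/2})$ rounds.*

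*Proof.* Since $T^2\le K_*$, the right side of (7) is at most $72r\Delta/(Tn)\le\varepsilon^2$. Lemma 2 gives $f_*+\frac r4\mathbb E\|a^t\|^2\le\mathcal E_0$, so $\mathbb E\|a^t\|^2\le\delta^2/2$. Since $T^2\le N$, we have $n\ge576T^3$, and the last term of (8) is at most $\delta^2/288$. For the final claim, run the algorithm with tolerances $\delta/3$ and $\varepsilon/3$ and apply Markov's inequality. ∎

### 4.3 Observations and extensions

**(I) Lipschitz recourse.** In this case both exponents improve, and the wait-and-see gap can be replaced by the optimality gap.

**Corollary 1.** *Suppose that each $\inf_yf_i(\cdot,y)$ is $L$-Lipschitz and that $\varepsilon\le L$. Let $\Delta_0$ bound the optimality gap of the initial point in (1). With an exact solver and suitable parameters, Algorithm 1 finds a $(\delta,\varepsilon)$-KKT point with probability at least $7/9$ in*
$$O\Big(\frac{L(\Delta_0+L\delta)}{\delta\varepsilon^2}\Big(\frac1{\sqrt{K_*}}+\sqrt{\frac\varepsilon L}\Big)\Big)$$
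*rounds.*

*Proof.* Take $r=4L/\delta$. Exact solutions of (2) satisfy $|v_i^t|\le L$. From $a^t=b^t/2-(v^t-\bar v^t)/r$, induction gives $\|a^t\|,\|b^t\|\le2L/r=\delta/2$.

For every $(u,y)$, the value $F(u,y)$ is at least the optimal value of (1) minus $L\|u-\bar u\|$. Hence $\Gamma\le\Gamma':=\Delta_0+L^2/r$. Take $T=\lfloor\sqrt{\min\{K_*,L/\varepsilon\}}\rfloor$ and $n=\lceil72r\Gamma'/(T\varepsilon^2)\rceil$, which is at least $72T^3$. Then (7) is at most $\varepsilon^2$, and (8) is at most $\delta^2/4+\delta^2/72$. Conclude as in Theorem 2. ∎

**(II) Convexified certificates.** Splitting each scenario into many copies makes $K_*$ as large as we wish. The output then assigns to each original scenario a convex combination of subgradients at several points. This weaker certificate therefore costs $O(N^{3/2})$ rounds for every $K$. The term $N^2/\sqrt K$ is the price of using a single subgradient per scenario.

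## 5 A matching lower bound

**Theorem 3.** *There are absolute constants $c_*,N_0>0$ with the following property. Let $K\ge2$, $p_i=1/K$ and $N\ge N_0$. Take any decomposition method with $Q$ local calls and at most $c_*(N^2/\sqrt K+N^{3/2})$ rounds. Then there is an instance of A1–A3 on which it fails to return a $(\delta,\varepsilon)$-KKT point with probability at least $0.9$. The instance has real-valued continuous costs and no recourse variables.*

The instance is a chain of $S$ segments, each made of $m$ convex links. A unit force enters at one end. The links transmit the force, and a nonconvex gate after each segment restores it to full strength. The force could die out if the scenarios disagreed about which gates are open. We make such disagreement visible in $\bar v$, at a cost in curvature that grows with $K$. A KKT point must then reach the far end of the chain, while each round uncovers at most four more terms.

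Notation introduced below is local to this section. We write $\operatorname{av}$ for the average over $i\in[K]$.

### 5.1 The instance

**Parameters.** Put $N_1=cN$, where the absolute constant $c>0$ is fixed at the end of the proof, and assume $N_1\ge4$. Let
$$m=\big\lceil\sqrt{\min\{K,N_1\}}\big\rceil\ge2,\qquad S=\lceil N_1^2/m^2\rceil,\qquad M=S(m+1).$$
Then
$$N_1\le m\sqrt S\le2N_1,\qquad m^2\le4m\sqrt S.\tag{10}$$

Let $\iota(i)=1$ for odd $i$ and $\iota(i)=2$ for even $i$. The shares $\pi_1,\pi_2$ of these two groups lie in $[1/3,2/3]$. We partition the scenarios into *cells* and define vectors $\tau_i\in\mathbb R^K$, using the standard basis $\mathbf e_1,\dots,\mathbf e_K$.

- *Case A: $K\le N_1$.* The cells are singletons, and $\tau_i=\sqrt K(\mathbf e_i-\mathbf 1/K)$.
- *Case B: $K>N_1$.* The cells are the two groups. Put $\tau_i=\mathbf e_1/\pi_1$ for odd $i$ and $\tau_i=-\mathbf e_1/\pi_2$ for even $i$. In this case $\sqrt S\le2m$.

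In both cases, $\operatorname{av}\tau_i=0$ and $|\tau_i|\le2m$. If $\theta_{\mathcal C}$ denotes the mean of numbers $\theta_i$ over a cell $\mathcal C$, then
$$|\theta_{\mathcal C}-\operatorname{av}\theta_i|\le m\,|\operatorname{av}\theta_i\tau_i|.\tag{11}$$
Indeed, $\operatorname{av}\theta_i\tau_i$ equals $(\theta-\bar\theta\mathbf 1)/\sqrt K$ in Case A. In Case B it equals $\mathbf e_1$ times the difference of the two cell means.

**The gate.** Let $\varphi(t)=\int_0^t\min\{1,\max\{t',0\}\}\,dt'$. Then $\varphi(t)\ge\max\{0,t-\frac12\}$. Fix smooth functions $\psi$ and $\eta$ such that

- $\psi(t)=t$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'(t)=0$ for $|t|\ge3$;
- $\eta=1$ on $(-\infty,1]$, $\eta=0$ on $[14,\infty)$, and $-\frac1{12}\le\eta'\le0$.

Define
$$G(q,t)=-t+\eta(q)\psi(t)+\varphi(q-15),$$
and put $a=\partial_qG$ and $b=-\partial_tG=1-\eta(q)\psi'(t)$. Since $|\psi|\le3$, the following hold.

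**(G1)** $G=0$ on $[-1,1]^2$, and $G(q,t)\ge q-t-19$ everywhere.

**(G2)** $|a|\le1$, and $a\le\frac14$ if $q\le15$.

**(G3)** $0\le b\le1$, and $b=1$ if $q\ge14$ or $|t|\ge3$.

**The chain.** Let $\zeta\in\mathbb R^{D_0}$ consist of scalars $w_{j,k}$ for $j\in[S]$, $0\le k\le m$, and vectors $z_j\in\mathbb R^K$ for $j<S$. Put $\xi_{j,k}=w_{j,k}$ for $k\in\{0,m\}$, and $\xi_{j,k}=\sqrt m\,w_{j,k}$ otherwise. Define
$$\begin{aligned}H_i(\zeta)={}&-\xi_{1,0}+\frac3m\sum_{j=1}^S\ \sum_{\substack{k\in[m]\\k\equiv i\ (\mathrm{mod}\ 2)}}\varphi\big(m(\xi_{j,k-1}-\xi_{j,k})-1\big)\\&+\sum_{j=1}^{S-1}G\big(\xi_{j,m},\ \xi_{j+1,0}+\langle\tau_i,z_j\rangle\big)+\varphi(\xi_{S,m}-1).\end{aligned}$$
The terms of the double sum are the *links*. Scenario $i$ *holds* those with $k\equiv i\pmod 2$.

The links of one scenario involve disjoint variables, and so do the gates. A link has gradient $O(\sqrt m)$ and a gate has gradient $O(m)$. Both kinds of gradient are $O(m^2)$-Lipschitz. Hence, for an absolute constant $C_1$, the function $H_i$ is $L$-Lipschitz with $L=C_1m\sqrt S$, and $\nabla H_i$ is $C_1m^2$-Lipschitz. These bounds remain valid if terms are deleted.

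Each link is nonnegative and is held by at least a third of the scenarios. So the links of segment $j$ contribute at least $\xi_{j,0}-\xi_{j,m}-\frac32$ to $\operatorname{av}H_i$. Using (G1) and $\operatorname{av}\tau_i=0$, the sum telescopes, and
$$\operatorname{av}H_i(\zeta)\ge-21S\qquad\text{for all }\zeta.\tag{12}$$

**The scenario costs.** Let $c_0>0$ be a small absolute constant, fixed in Lemma 3. Put
$$\varepsilon_0=10^{-3},\qquad\delta_0=c_0\sqrt S/m,\qquad\rho=\delta_0\sqrt K,$$
$$Y=20+2m\rho,\qquad\kappa=\frac{\varepsilon_0}{3MY},\qquad R=\frac{2(L+2)}\kappa+\rho .$$

Let $U\in\mathbb R^{D\times D_0}$ have orthonormal columns. Fix a smooth radial map $\Pi:\mathbb R^D\to\mathbb R^D$ that is 1-Lipschitz, is the identity on the ball of radius $R$, and satisfies $|\Pi|\le2R$. We can choose it so that its Jacobian is $O(1/R)$-Lipschitz. Since $R\ge L$, the gradient of $\alpha\mapsto H_i(U^T\Pi(\alpha))$ is then $\Lambda$-Lipschitz, where $\Lambda=C_2m^2$ and $C_2$ is absolute. This also remains valid if terms of $H_i$ are deleted.

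The first-stage variable is $x=(\alpha,\omega,s_1,s_2)\in\mathbb R^D\times\mathbb R^K\times\mathbb R^2$. Define
$$W_i(x)=H_i(U^T\Pi(\alpha))+\tfrac\kappa2|\alpha|^2+m\langle\tau_i,\omega\rangle+\Lambda\big(8s_{3-\iota(i)}^2-s_{\iota(i)}^2\big),$$
$$f_i=\max\{W_i,-122S\}.$$
Then $f_i(0)=0$ and $f_i\ge-122S$. Lemma 1 applies to $f_i$ with $s=s_{\iota(i)}$.

### 5.2 KKT points lie at the end of the chain

**Lemma 3.** *The constant $c_0$ can be chosen so that the following holds. Let $u_i=(\alpha_i,\omega_i,s_{i1},s_{i2})$, and suppose that $|\xi_{S,m}|\le1$ at each point $\zeta_i=U^T\Pi(\alpha_i)$. Then $(u_i)$ is not a $(\delta_0,\varepsilon_0)$-KKT point.*

*Proof.* Suppose that it is one. By (4), its multipliers are $v_i=\theta_i\nabla W_i(u_i)$ with $\theta_i\in[0,1]$, and $\theta_i=1$ whenever $W_i(u_i)>-122S$. Put $\rho_i=|u_i-\bar u|$. Then $\operatorname{av}\rho_i^2\le\delta_0^2$, and so $\rho_i\le\rho$.

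*Step 1: $\bar\theta\ge0.98$.* Put
$$W_i^\flat=H_i(U^T\Pi(\bar\alpha))+m\langle\tau_i,\bar\omega\rangle+\Lambda\big(4\bar s_{3-\iota(i)}^2-2\bar s_{\iota(i)}^2\big).$$
These numbers are constant on cells. By (12) and $\pi_1,\pi_2\in[1/3,2/3]$, we have $\operatorname{av}W_i^\flat\ge-21S$. Moreover,
$$W_i(u_i)\ge W_i^\flat-E_i,\qquad E_i:=(L+2m^2)\rho_i+8\Lambda\rho_i^2 .$$
By (10), $\operatorname{av}E_i\le\big((C_1+8)c_0+8C_2c_0^2\big)S$. Fix $c_0\le0.01$ so that this is at most $S$.

Some cell $\mathcal C$ then satisfies $W^\flat_{\mathcal C}-100E_{\mathcal C}\ge-121S$. By Markov's inequality, at least $99\%$ of its members have $E_i\le100E_{\mathcal C}$, and for these $\theta_i=1$. Thus $\theta_{\mathcal C}\ge0.99$. The $\omega$-block of $\bar v$ is $m\operatorname{av}\theta_i\tau_i$, so (11) gives $\bar\theta\ge0.99-\varepsilon_0\ge0.98$.

*Step 2: $\Pi$ is inactive.* The $\alpha$-block of $\bar v$ gives $\kappa\bar\theta|\bar\alpha|\le L+\varepsilon_0+\kappa\rho\le L+2$. Hence $|\alpha_i|\le R$ for all $i$. It follows that $\zeta_i=U^T\alpha_i$ and that the Jacobian of $\Pi$ at $\alpha_i$ is the identity. Apply $U^T$ to the $\alpha$-block and use $\kappa\rho\le\varepsilon_0$. With $\kappa'=\kappa\bar\theta$, we obtain
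$$\big|\operatorname{av}\theta_i\nabla H_i(\zeta_i)+\kappa'\bar\zeta\big|\le2\varepsilon_0.\tag{13}$$

*Step 3: the force enters the chain.* For $j<S$, let $a_{ij}$ and $b_{ij}$ be the values of $a$ and $b$ at gate $j$ of $H_i$ at the point $\zeta_i$. Put $b_{i0}=1$ and $a_{iS}=\varphi'(\xi_{S,m}(\zeta_i)-1)=0$. Define
$$A_j=\operatorname{av}\theta_ia_{ij},\qquad B_j=\operatorname{av}\theta_ib_{ij}.$$
We will show that $A_S\ge0.8$, which contradicts $a_{iS}=0$.

List the values $\xi_{j,k}(\bar\zeta)$ in lexicographic order as $\bar\xi^1,\dots,\bar\xi^M$. Let $\nu$ be the last index with $\bar\xi^\nu>(M-\nu+1)Y$, and put $\nu=0$ if there is none. Then $\nu<M$, and all later values are at most $MY$.

Let $\chi_{j,k}$ be the direction that raises each of $\xi_{j,k},\dots,\xi_{j,m}$ by one and fixes all other variables. Then $|\chi_{j,k}|^2\le3$. If $(j,k)$ comes after position $\nu$, then $\kappa'\langle\chi_{j,k},\bar\zeta\rangle\le3\kappa MY=\varepsilon_0$. Links with both ends raised do not change along $\chi_{j,k}$. So, for such $(j,k)$, testing (13) against $\chi_{j,k}$ gives
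$$A_j\ge B_{j-1}-5\varepsilon_0\qquad\text{if }k=0,\tag{14}$$
$$A_j\ge3\operatorname{av}\big(\theta_i\mathbf 1_{\{i\equiv k\}}\varphi'_{ijk}\big)-5\varepsilon_0\qquad\text{if }k\ge1.\tag{15}$$
Here $\varphi'_{ijk}$ is the value of $\varphi'$ in link $(j,k)$ at $\zeta_i$.

Each $\xi$-value at $\zeta_i$ differs from its value at $\bar\zeta$ by at most $m\rho$. There are three possibilities.

- If $\nu=0$, then $B_0=\bar\theta$, and (14) gives $A_1\ge0.8$.
- If $\nu$ is the position of $(j,m)$, then $j<S$ and $\xi_{j,m}(\zeta_i)\ge20$ for all $i$. By (G3), $B_j=\bar\theta$, and (14) gives $A_{j+1}\ge0.8$.
- If $\nu$ is the position of $(j,k-1)$ with $k\in[m]$, then $\bar\xi^\nu-\bar\xi^{\nu+1}>Y$. So $\varphi'_{ijk}=1$ for all $i$, and (15) gives $A_j\ge3(\frac13-0.02)-5\varepsilon_0\ge0.8$.

In each case we have found a segment $j$ with $A_j\ge0.8$ such that all later segments come after position $\nu$.

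*Step 4: each gate restores the force.* Let $j<S$ be such a segment. We show that $B_j\ge0.9$. Then (14) gives $A_{j+1}\ge0.8$, and induction completes the proof.

By (G2) and $A_j\ge0.8$, at least $70\%$ of the scenarios have $\xi_{j,m}(\zeta_i)>15$. Let $\mathcal D=\{i:b_{ij}<1\}$ and $\lambda=|\mathcal D|/K$. By (G3), members of $\mathcal D$ have $\xi_{j,m}(\zeta_i)<14$. Thus $\lambda\le0.3$.

In Case B, the variance of $\xi_{j,m}(\zeta_i)$ over $i$ is at least $0.7\lambda$. It is also at most $\delta_0^2\le4c_0^2$. Hence $\lambda\le0.01$, and $B_j\ge\bar\theta-\lambda\ge0.9$.

In Case A, put $\beta_i=\theta_ib_{ij}$. The $z_j$-block of (13) reads
$$\operatorname{av}\beta_i\tau_i=\kappa'\bar z_j+g,\qquad|g|\le2\varepsilon_0 .$$
Since $\langle\tau_l,\tau_i\rangle=K\mathbf 1_{\{l=i\}}-1$, the inner product with $\tau_l$ gives
$$\beta_l-B_j=\kappa'\langle\tau_l,\bar z_j\rangle+\langle\tau_l,g\rangle .$$
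For $l\in\mathcal D$, the second argument of gate $j$ exceeds $-3$, by (G3). Also $\xi_{j+1,0}(\bar\zeta)\le MY$ and $|\tau_l|\le m$. Therefore
$$\langle\tau_l,\bar z_j\rangle\ge-3-MY-(m+1)\rho\ge-2MY,$$
and so $\beta_l\ge B_j-\varepsilon_0-|\langle\tau_l,g\rangle|$.

For $l\notin\mathcal D$, we have $\beta_l=\theta_l$. Averaging over $l$ and using $\operatorname{av}_l\langle\tau_l,g\rangle^2\le|g|^2$, we get
$$B_j\ge(1-\lambda-0.02)+\lambda B_j-3\varepsilon_0 .$$
Thus $1-B_j\le0.023/0.7$, and again $B_j\ge0.9$. ∎

### 5.3 Each round uncovers at most four levels

**Lemma 4.** *Suppose that a method makes $n$ rounds with $4n<M$. If $D$ is large enough, there is a matrix $U$ for which its output satisfies the hypothesis of Lemma 3 with probability at least $0.9$.*

*Proof.* Divide the coordinates of $\zeta$, and the corresponding columns of $U$, into $M$ *levels*. Level $\nu$ contains the $\nu$-th scalar $w_{j,k}$ in lexicographic order, and $z_j$ joins the level of $w_{j+1,0}$.

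For $\nu<M$, let *term* $\nu$ be the link or gate joining levels $\nu$ and $\nu+1$. Let term $M$ be $\varphi(\xi_{S,m}-1)$. A term vanishes in a neighborhood of any point at which its levels have norm less than $\gamma:=1/(4m^2)$.

Because $m\ge2$, any four consecutive terms include two adjacent links. A scenario holds only one of the two. So for $t\le n$ we can choose $\nu(i,t)\in\{4t-3,\dots,4t\}$ such that scenario $i$ does not hold term $\nu(i,t)$. Obtain $f_i^t$ from $f_i$ by deleting all terms of $H_i$ with index greater than $\nu(i,t)$. The remaining terms involve only levels up to $\nu(i,t)$. The deleted terms involve only later levels.

Draw $U$ uniformly at random. Consider the *ideal run*, in which calls of scenario $i$ in round $t$ are answered using $f_i^t$. By induction, these calls and their answers are determined by the seed and the columns of $U$ up to level $\nu(i,t)$. The output is determined by the seed and the columns up to level $4n<M$.

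By Lemma 1, all points in one answer have the same block $\alpha$. There are at most $KQn+K$ such blocks, including those of the output. Fix one of them, and condition on the seed and the columns that determine it. Each later column is uniform on the unit sphere of a subspace of dimension at least $D-D_0$. Since $|\Pi(\alpha)|\le2R$, the later levels of $U^T\Pi(\alpha)$ have total expected squared norm at most $4R^2D_0/(D-D_0)$.

For large $D$, Markov's inequality and a union bound show that all these norms are less than $\gamma$ with probability at least $0.9$. On this event, the deleted terms vanish near every answer. By Lemma 1, every ideal answer is then the true answer, so the true run coincides with the ideal run. In particular, $|\xi_{S,m}|<\gamma$ at each output point. Averaging over $U$ gives one matrix with the stated property. ∎

*Proof of Theorem 3.* Replace $f_i$ by
$$x\mapsto\frac{\delta\varepsilon}{\delta_0\varepsilon_0}\,f_i\Big(\frac{\delta_0}\delta x\Big).$$
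This rescaling turns $(\delta_0,\varepsilon_0)$-KKT points into $(\delta,\varepsilon)$-KKT points, and turns oracle calls into oracle calls. By (10), the gap in A3 at $x^0=0$ is at most
$$\frac{122S\,\delta\varepsilon}{\delta_0\varepsilon_0}=\frac{122\,m\sqrt S}{c_0\varepsilon_0}\,\delta\varepsilon\le\frac{244\,c}{c_0\varepsilon_0}\,\Delta .$$
Take $c=c_0\varepsilon_0/244$ and $N_0=4/c$. Then A1–A3 hold. By Lemmas 3 and 4, the method fails with probability at least $0.9$ if $4n<M$. Finally,
$$M>mS\ge\frac{N_1^2}m\ge\frac12\max\Big\{\frac{N_1^2}{\sqrt K},\ N_1^{3/2}\Big\}.\qquad∎$$

## 6 Application to two-stage stochastic conic programs

Solving (2) globally can be hard. For the T-NNS-SCP, we show that the rate of Theorem 2 can be obtained with the two operations used in [14]: proximal mappings of the regularizers, and convex single-scenario problems.

In that model, the cost in scenario $i$ is
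$$g_i(x,y)+P_i(\mathcal U_i(x,y))\qquad\text{for }(x,y)\in\Phi_i .$$
Here $g_i$ is smooth and convex, and $\mathcal U_i$ is affine with linear part $\mathcal U_i'$. The function $P_i$ is real-valued, lsc and bounded below, and collects the regularizers of both stages. The set $\Phi_i$ is defined by the linear and conic constraints of both stages. It is convex, and it is compact under assumptions A3 and A4 of [14]. In this section, let $\Delta$ bound the cost of a feasible initial point minus $\sum_ip_i(\min_{\Phi_i}g_i+\inf P_i)$.

Put $\mu=\delta^2/(2\Delta)$. Apply Algorithm 1 to
$$f_i(x,(y,\zeta))=g_i(x,y)+P_i(\zeta)+\tfrac1{2\mu}|\mathcal U_i(x,y)-\zeta|^2\qquad\text{for }(x,y)\in\Phi_i,$$
starting from $\zeta_i^0=\mathcal U_i(x^0,y_i^0)$. As the solver, repeat the following *pass*.

1. Take $\zeta\in\operatorname{prox}_{\mu P_i}(\mathcal U_i(u,y))$.
2. With $\zeta$ fixed, minimize the objective of (2) over $(u,y)\in\Phi_i$.

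Stop when a pass changes $\mathcal U_i(u,y)$ by at most $\mu\varepsilon$. A pass is one difference-of-convex step on the Moreau envelope of $P_i$.

**Theorem 4.** *Let $N\ge1$, and use the parameters of Theorem 2. The algorithm makes $O(N^2/\sqrt{K_*}+N^{3/2})$ rounds. The expected number of passes, averaged over scenarios with weights $p_i$, is $O(N^2)$. For every $i$, the output satisfies*
$$\operatorname{dist}\Big((\tilde v_i,0),\ \nabla g_i(\tilde u_i,\tilde y_i)+(\mathcal U_i')^T\partial P_i(\tilde\zeta_i)+N_{\Phi_i}(\tilde u_i,\tilde y_i)\Big)\le\|\mathcal U_i'\|\,\varepsilon,$$
*where $\|\mathcal U_i'\|$ is the operator norm and $N_{\Phi_i}$ is the normal cone. The left sides of (7) and (8) are at most $\varepsilon^2$ and $\delta^2$, and*
$$\mathbb E\sum_ip_i|\mathcal U_i(\tilde u_i,\tilde y_i)-\tilde\zeta_i|^2\le\delta^2 .$$

*Proof.* Neither half of a pass increases the objective of (2). The second half minimizes a convex function plus $\frac1{2\mu}|\mathcal U_i-\zeta|^2$. It therefore lowers the objective by at least $1/(2\mu)$ times the squared change of $\mathcal U_i$. So every pass except the last gains at least $\mu\varepsilon^2/2$. In particular, the solver is a finite descent solver, and Theorem 2 bounds (7) and (8).

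Lemma 2 gives $\mathbb E\sum_t\Theta_t\le\Delta$, and $\mathbb E(J_t+1)=T$. Hence the expected weighted number of passes is at most $nT+2\Delta/(\mu\varepsilon^2)=O(N^2)$.

Let $(u,y)$ be the point at the start of the last pass. The proximal step gives $(\mathcal U_i(u,y)-\zeta)/\mu\in\partial P_i(\zeta)$. The optimality condition of the convex problem contains the same expression evaluated at the new point. The two differ by at most $\varepsilon$, which proves the distance bound.

By Lemma 2, the expected value of $F$ at any iterate is at most its initial value. Thus $\mathbb E\sum_ip_i|\mathcal U_i(u_i^t,y_i^t)-\zeta_i^t|^2\le2\mu\Delta=\delta^2$ for every $t$. Averaging over the output indices gives the last bound. ∎

Under the Slater condition of [14], the normal cones are represented by conic multipliers. As in the PHM, every scenario carries a copy of the first-stage regularizer. Its multiplier is therefore an average of subgradients at the scenario copies. When that regularizer is nonconvex, this is a convexified form of the first-stage condition in [14]. The second-stage subgradients are not averaged.

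## 7 Conclusions

For two-stage programs with lsc costs and $K\ge2$ equally likely scenarios, the round complexity of scenario decomposition is $\Theta(N^2/\sqrt K+N^{3/2})$. A single-loop variant of progressive hedging attains it. Neither global subproblem solutions nor additional local calls can improve the order.

The lower bound is a worst-case statement in high dimension, and it counts rounds. It leaves open the optimal total number of calls when only some scenarios are solved in each round, and the optimality of Corollary 1. Multistage problems are a natural next case, since the rounding would have to act at every node of the scenario tree.
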